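\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\cH}{\mathcal H}
\newcommand{\real}{\mathbb R}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\boldsymbol\epsilon}
\newcommand{\hG}{\hat\Gamma}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}

\title{Multivariate functional group LASSO:\\ a short proof of the oracle property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mahzarnia and Song that
the group LASSO on a product of Hilbert spaces is consistent in both selection
and estimation. The proof covers every tuning sequence with $\lambda_n\to0$ and
$\sqrt n\,\lambda_n\to\infty$. It rests on one limit for weighted ridge
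regression, which holds uniformly over a box of weights. The signal part of
the limit follows by completing a square, and the noise part by summing a
geometric series. Elementary calculus then finds the group LASSO estimate among
these ridge estimates, and both conclusions follow at once.
\end{abstract}

\noindent\textbf{Keywords:} group LASSO, scalar-on-function regression,
selection consistency, ridge regression, multiple kernel learning

\section{Introduction}

In functional data analysis, each observation is a curve or another element of
a Hilbert space. See \citet{ramsay} and \citet{hsing}. When several curves are
recorded on each subject, a regression analysis has to decide which of them
affect the response and to estimate their coefficient functions.

For finite-dimensional predictors, the LASSO \citep{tibshirani} and the group
LASSO \citep{yuanlin} carry out the two tasks together. They select the right
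predictors under an irrepresentable condition
\citep{zhaoyu,zou,bach,wainwright}. The usual proof builds a candidate on the
true active set and then checks the optimality conditions of the full problem.

In infinite dimensions this check is harder, because the covariance operator
has no bounded inverse. \citet[Theorem 11]{bach} obtained consistency for
reproducing kernel Hilbert spaces, working with the square of the group
penalty. Building on that work, \citet{ms} obtained it for the multivariate
functional group LASSO (MFG-LASSO). These two papers are the closest to ours.
\citet{suzuki}, \citet{guo} and \citet{wu} give related selection results for
elastic net penalties, under different assumptions.

The proof of \citet{ms}, modelled on that of \citet{bach}, has four stages. It
compares empirical and population resolvents. It derives a convergence rate for
a ridge estimate whose weights are the true group norms. It transfers this rate
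to the group LASSO restricted to the active set, by local strong convexity on
shrinking balls. Finally, it checks the inactive groups, where the resolvent
now contains weights that depend on the noise. For the estimates of this last
stage the reader is referred to Bach's proof.

We replace the four stages by a single limit. We let the ridge weights range
over a fixed box, and show that the rescaled covariance between the predictors
and the ridge residual converges uniformly on the box. The active blocks of
this limit give estimation consistency, and the inactive blocks give selection
consistency. Every estimate that we analyze probabilistically is linear in the
response. No population resolvent, preliminary rate, or second-order analysis
of the penalty is needed.

The tools are classical. Writing the group LASSO as a ridge regression with
optimized weights is standard in multiple kernel learning
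\citep{blj,micchelli,rakoto}, and the resulting equation for a group norm is
used for computation by \citet{foygel} and \citet{yujin}. We keep the
candidate-and-check scheme described above, and Lemma~\ref{lem:signal} adapts
the usual comparison argument for Tikhonov regularization \citep{engl}. What we
believe to be new is the reduction of the theorem to a limit that is uniform in
the weights, together with the series bound of Lemma~\ref{lem:noise} that
supplies this uniformity for the noise.

Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the model.
Section~\ref{sec:ridge} relates the MFG-LASSO to ridge regression.
Section~\ref{sec:asym} states the uniform limit and the theorem, and
Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Preliminary and notation}\label{sec:prelim}

Let $\cH=\cH^1\times\cdots\times\cH^p$ be a product of a fixed number of real
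separable Hilbert spaces, with $\ip{f,h}=\sum_j\ip{f^j,h^j}$. For
$J\subseteq\{1,\ldots,p\}$, let $\cH^J$ be the subspace of elements whose
blocks outside $J$ vanish. Let $P_J$ be the orthogonal projection onto it, and
write $P_j=P_{\{j\}}$. For operators, $\|\cdot\|$ is the operator norm and
$\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm.

Let $X$ be a mean zero random element of $\cH$ with $E\|X\|^2<\infty$. Write
$\Gamma=E(X\otimes X)$ for its covariance operator, where
$(x\otimes x)f=\ip{x,f}x$. Denote the blocks of $\Gamma$ by $\Gamma_{ij}$, and
put $S=\operatorname{diag}(\Gamma_{11}^{1/2},\ldots,\Gamma_{pp}^{1/2})$. The
correlation operator $C_{ij}$ of \citet{baker} is the unique contraction from
$\overline{\ran}\,\Gamma_{jj}^{1/2}$ to $\overline{\ran}\,\Gamma_{ii}^{1/2}$
such that $\Gamma_{ij}=\Gamma_{ii}^{1/2}C_{ij}\Gamma_{jj}^{1/2}$. Thus
\[
  \Gamma=SCS,
\]
where $C=(C_{ij})$ is a bounded operator on $\overline{\ran}\,S$. It is
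self-adjoint and nonnegative, since $\ip{Sf,CSh}=\ip{f,\Gamma h}$. Its
sub-blocks are denoted by $C_{iJ}$ and $C_{JJ}$. In particular, $C_{JJ}$ acts
on the closure of $S\cH^J$.

\section{Model description}\label{sec:model}

We observe independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of $(X,Y)$, where
\[
  Y=\ip{X,\beta}+\epsilon,\qquad \beta\in\cH,
\]
and $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2$.
From now on, $J=\{j:\beta^j\ne0\}$ is the active set.

Give $\real^n$ the inner product $\ip{x,x'}_n=n^{-1}\sum_kx_kx'_k$, and define
$T:\cH\to\real^n$ by $(Tf)_k=\ip{X_k,f}$. The vector of responses is
$y=T\beta+\eps$, and the empirical covariance operator is
$\hG=T^*T=n^{-1}\sum_kX_k\otimes X_k$. For $\lambda=\lambda_n>0$, an MFG-LASSO
estimate $\hat\beta$ is any minimizer over $\cH$ of
\begin{equation}\label{eq:L}
  L(f)=\frac12\|y-Tf\|_n^2+\lambda\sum_{j=1}^p\|f^j\|.
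\end{equation}
The estimated active set is $\hat J=\{j:\hat\beta^j\neq0\}$.

\section{Estimation: weighted ridge regression}\label{sec:ridge}

For $\eta\in\real^J$, let $N_\eta=\sum_{j\in J}\eta_jP_j$. When all $\eta_j$
are positive, let $D_\eta=\sum_{j\in J}\eta_j^{-1}P_j$ and
\[
  R_\eta=(\lambda I+TN_\eta T^*)^{-1},\qquad
  z(\eta)=T^*R_\eta y,\qquad
  b(\eta)=N_\eta z(\eta).
\]
Here $R_\eta$ is a positive definite $n\times n$ matrix with
$\|R_\eta\|\le1/\lambda$. Since $y-Tb(\eta)=\lambda R_\eta y$, we have
\begin{equation}\label{eq:score}
  T^*\{y-Tb(\eta)\}=\lambda z(\eta).
\end{equation}
Thus $b(\eta)$ is the ridge estimate on $\cH^J$ with penalty
$\frac\lambda2\sum_{j\in J}\|f^j\|^2/\eta_j$, and $\lambda z(\eta)$ is the
empirical covariance of its residual with all $p$ predictors. We let the
weights range over the box
\[
  Q=\Big\{\eta\in\real^J:\ |\eta_j-\eta^*_j|\le\frac{\eta_j^*}{2p}
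     \text{ for all }j\in J\Big\},\qquad \eta_j^*=\|\beta^j\|.
\]
If $J$ is empty, then $Q$ is a single point and sums over $J$ are zero. The
following lemma is deterministic.

\begin{lemma}\label{lem:fixed}
Suppose that $\|b^j(\eta)-\beta^j\|<\eta_j^*/(2p)$ for all $\eta\in Q$ and
$j\in J$. Then there is $\hat\eta\in Q$ such that
$\|b^j(\hat\eta)\|=\hat\eta_j$ for all $j\in J$. If, in addition,
$\|z^i(\hat\eta)\|<1$ for all $i\notin J$, then $b(\hat\eta)$ is the unique
minimizer of \eqref{eq:L}.
\end{lemma}

It therefore suffices to find the limit of $z(\eta)$. The limit has to be
uniform over $Q$, because $\hat\eta$ depends on the data.

\section{Asymptotic results}\label{sec:asym}

We use the three assumptions of \citet{ms}.
\begin{enumerate}
\item[(A1)] $E\|X\|^4<\infty$ and $EY^4<\infty$.
\item[(A2)] For each $j$, there is $g^j\in\cH^j$ with
  $\beta^j=\Gamma_{jj}^{1/2}g^j$. That is, $\beta=Sg$.
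\item[(A3)] $\|\Gamma_{ii}^{1/2}C_{iJ}C_{JJ}^{-1}D_{\eta^*}g\|<1$ for every
  $i\notin J$.
\end{enumerate}
As in \citet{bach}, the expression in (A3) presupposes that $C_{JJ}$ is
invertible. A component of $g$ in $\ker S$ plays no role, so we take $g$
orthogonal to $\ker S$. For $\eta\in Q$, define the nonrandom vectors
\[
  a(\eta)=C_{JJ}^{-1}D_\eta g,\qquad w(\eta)=SCa(\eta).
\]
They are linear in $(1/\eta_j)_{j\in J}$, and hence continuous in $\eta$. Since
$P_Jw(\eta)=SC_{JJ}a(\eta)=SD_\eta g$, assumptions (A2) and (A3) give
\begin{equation}\label{eq:w}
  P_Jw(\eta)=D_\eta\beta\quad(\eta\in Q),\qquad\quad
  \|w^i(\eta^*)\|<1\quad(i\notin J).
\end{equation}
The next two lemmas treat the two terms of
$z(\eta)=T^*R_\eta T\beta+T^*R_\eta\eps$.

\begin{lemma}\label{lem:signal}
Assume (A1)--(A3), $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$. Then
\[
  \sup_{\eta\in Q}\|T^*R_\eta T\beta-w(\eta)\|\to0\quad\text{in probability}.
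\]
\end{lemma}

\begin{lemma}\label{lem:noise}
For every $n$ and every $\lambda>0$,
\[
  E\sup_{\eta\in Q}\|T^*R_\eta\eps\|
  \le\frac{2\sigma\,(E\|X\|^2)^{1/2}}{\lambda\sqrt n}.
\]
\end{lemma}

Together they show that $z\to w$ uniformly on $Q$, in probability. With
\eqref{eq:w} and Lemma~\ref{lem:fixed}, this gives the oracle property.

\begin{theorem}[\citealp{ms}]\label{thm:main}
Assume (A1)--(A3), $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$. Then the
minimizer $\hat\beta$ of \eqref{eq:L} is unique with probability tending to
one, and
\begin{enumerate}
\item $\Pr(\hat J=J)\to1$;
\item $\|\hat\beta-\beta\|\to0$ in probability.
\end{enumerate}
\end{theorem}

\citet{ms} write the condition on $\lambda_n$ next to the second conclusion.
We list it among the hypotheses, as \citet{bach} does, since the first
conclusion cannot hold for arbitrary $\lambda_n$. We do not assume that
$\Gamma$ is injective, that the full operator $C$ is invertible, or that the
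cross-correlation operators are compact. The moment condition on $Y$ is used
only to ensure $\sigma<\infty$.

\section{Conclusion}\label{sec:concl}

Apart from the check on the inactive groups, the nonlinearity of the MFG-LASSO
is carried by finitely many numbers, the norms of its active blocks. Treating
these numbers as free parameters leaves a family of linear estimates, and one
uniform limit for that family gives selection, estimation and uniqueness
together. Like the original theorem, the argument concerns a fixed number of
fully observed predictors. To let that number grow, one would need a
quantitative form of the density step in the proof of Lemma~\ref{lem:signal}.

\begin{thebibliography}{99}

\bibitem[Bach(2008)]{bach}
F.~R. Bach. Consistency of the group Lasso and multiple kernel learning.
\emph{Journal of Machine Learning Research}, 9:1179--1225, 2008.

\bibitem[Bach et~al.(2004)]{blj}
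F.~R. Bach, G.~R.~G. Lanckriet, and M.~I. Jordan. Multiple kernel learning,
conic duality, and the SMO algorithm. In \emph{International Conference on
Machine Learning}, 2004.

\bibitem[Baker(1973)]{baker}
C.~R. Baker. Joint measures and cross-covariance operators.
\emph{Transactions of the American Mathematical Society}, 186:273--289, 1973.

\bibitem[Engl et~al.(1996)]{engl}
H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse
Problems}. Kluwer, 1996.

\bibitem[Foygel and Drton(2010)]{foygel}
R.~Foygel and M.~Drton. Exact block-wise optimization in group lasso and sparse
group lasso for linear regression. Preprint, 2010.

\bibitem[Guo et~al.(2023)]{guo}
X.~Guo, Y.~Li, and T.~Hsing. Variable selection and minimax prediction in
high-dimensional functional linear models. arXiv:2310.14419, 2023.

\bibitem[Hsing and Eubank(2015)]{hsing}
T.~Hsing and R.~Eubank. \emph{Theoretical Foundations of Functional Data
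Analysis, with an Introduction to Linear Operators}. Wiley, 2015.

\bibitem[Mahzarnia and Song(2021)]{ms}
A.~Mahzarnia and J.~Song. Multivariate functional group sparse regression:
functional predictor selection. arXiv:2107.02146, 2021.

\bibitem[Micchelli and Pontil(2005)]{micchelli}
C.~A. Micchelli and M.~Pontil. Learning the kernel function via regularization.
\emph{Journal of Machine Learning Research}, 6:1099--1125, 2005.

\bibitem[Rakotomamonjy et~al.(2008)]{rakoto}
A.~Rakotomamonjy, F.~R. Bach, S.~Canu, and Y.~Grandvalet. SimpleMKL.
\emph{Journal of Machine Learning Research}, 9:2491--2521, 2008.

\bibitem[Ramsay and Silverman(2005)]{ramsay}
J.~O. Ramsay and B.~W. Silverman. \emph{Functional Data Analysis}. Springer,
second edition, 2005.

\bibitem[Suzuki et~al.(2011)]{suzuki}
T.~Suzuki, R.~Tomioka, and M.~Sugiyama. Sharp convergence rate and support
consistency of multiple kernel learning with sparse and dense regularization.
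arXiv:1103.5201, 2011.

\bibitem[Tibshirani(1996)]{tibshirani}
R.~Tibshirani. Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society, Series B}, 58:267--288, 1996.

\bibitem[Wainwright(2009)]{wainwright}
M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity
recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Transactions on Information Theory}, 55:2183--2202, 2009.

\bibitem[Wu et~al.(2026)]{wu}
J.~Wu, S.~Luo, and J.-T. Zhang. High-dimensional generalized functional linear
models in reproducing kernel Hilbert spaces: consistent model selection and
minimax prediction. arXiv:2612.26656, 2026.

\bibitem[Yu and Jin(2026)]{yujin}
J.~Yu and B.~Jin. Norm-equation methods for structured group-penalized
regression. arXiv:2611.25668, 2026.

\bibitem[Yuan and Lin(2006)]{yuanlin}
M.~Yuan and Y.~Lin. Model selection and estimation in regression with grouped
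variables. \emph{Journal of the Royal Statistical Society, Series B},
68:49--67, 2006.

\bibitem[Zhao and Yu(2006)]{zhaoyu}
P.~Zhao and B.~Yu. On model selection consistency of Lasso.
\emph{Journal of Machine Learning Research}, 7:2541--2563, 2006.

\bibitem[Zou(2006)]{zou}
H.~Zou. The adaptive lasso and its oracle properties.
\emph{Journal of the American Statistical Association}, 101:1418--1429, 2006.

\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:fixed}}]
Let $F(\eta)=\ip{y,R_\eta y}_n+\sum_{j\in J}\eta_j$. Since
$\partial_jR_\eta=-R_\eta TP_jT^*R_\eta$,
\[
  \partial_jF(\eta)=1-\|z^j(\eta)\|^2=1-\|b^j(\eta)\|^2/\eta_j^2 .
\]
By hypothesis, $\|b^j(\eta)\|$ lies strictly between the endpoints of the
$j$-th side of $Q$. So $\partial_jF<0$ on the face where $\eta_j$ is smallest,
and $\partial_jF>0$ on the opposite face. Hence no boundary point of $Q$ is a
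critical point of $F$ or a minimizer of $F$ over $Q$. The minimum is therefore
attained at an interior point $\hat\eta$. There the gradient vanishes, so
$\|z^j(\hat\eta)\|=1$ and $\|b^j(\hat\eta)\|=\hat\eta_j$ for $j\in J$.

Write $b=b(\hat\eta)$ and $z=z(\hat\eta)$, and suppose that $\|z^i\|<1$ for
$i\notin J$. We have $\ip{z^j,b^j}=\|b^j\|$ for every $j$. Expanding the square
in \eqref{eq:L} and using \eqref{eq:score}, we get
\[
  L(f)-L(b)=\frac12\|T(f-b)\|_n^2
   +\lambda\sum_{j=1}^p\big(\|f^j\|-\ip{z^j,f^j}\big),\qquad f\in\cH.
\]
Every term is nonnegative, so $b$ minimizes $L$.

If $f$ is any minimizer, every term vanishes. Thus $T(f-b)=0$, $f^i=0$ for
$i\notin J$, and $f^j=\|f^j\|z^j$ for $j\in J$. In particular, $f-b=N_sz$ for
some $s\in\real^J$. For every real $t$,
\[
  (\lambda I+TN_{\hat\eta+ts}T^*)R_{\hat\eta}y=y+t\,TN_sz=y .
\]
Hence $z(\hat\eta+ts)=z$ whenever $\hat\eta+ts\in Q$, and each such point is a
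critical point of $F$. If $s\neq0$, one of them lies on the boundary of $Q$,
which is impossible. So $f=b$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:signal}}]
Choose constants $0<c<c'$ such that $2c\le1/\eta_j\le c'$ for all $\eta\in Q$
and $j\in J$. By independence, $E\|\hG-\Gamma\|_{\mathrm{HS}}^2\le E\|X\|^4/n$.
Since $n\lambda^2\to\infty$, Markov's inequality shows that the event
$\|\hG-\Gamma\|\le c\lambda$ has probability tending to one. We work on this
event.

Fix $\eta\in Q$, write $a=a(\eta)$ and $w=w(\eta)$, and put
\[
  u=\lambda^{-1}(\beta-N_\eta T^*R_\eta T\beta)\in\cH^J .
\]
Then $Tu=R_\eta T\beta$, so the vector to be bounded is $\hG u-w$. The
definition of $u$ now reads $N_\eta\hG u+\lambda u=\beta$. Applying $D_\eta$
and using \eqref{eq:w}, we obtain $P_J(\hG+\lambda D_\eta)u=P_Jw$. This says
that $u$ minimizes, over $v\in\cH^J$, the convex quadratic function
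\[
  \ip{v,(\hG+\lambda D_\eta)v}-2\ip{v,w}+\ip{a,Ca}
  =\|C^{1/2}(Sv-a)\|^2+\ip{v,(\hG-\Gamma+\lambda D_\eta)v}.
\]
The equality uses $\Gamma=SCS$ and $w=SCa$. The last term lies between
$c\lambda\|v\|^2$ and $2c'\lambda\|v\|^2$. Therefore
\[
  \|C^{1/2}(Su-a)\|^2+c\lambda\|u\|^2\le r_n^2
  :=\sup_{\zeta\in Q}\ \inf_{v\in\cH^J}
  \big\{\|C^{1/2}(Sv-a(\zeta))\|^2+2c'\lambda\|v\|^2\big\},
\]
and consequently
\[
  \|\hG u-w\|=\|SC(Su-a)+(\hG-\Gamma)u\|
  \le\big(\|SC^{1/2}\|+\sqrt{c\lambda}\,\big)\,r_n .
\]
This bound depends neither on $\eta$ nor on the data, so it remains to show
that $r_n\to0$.

We have $a(\zeta)=\sum_{j\in J}a_j/\zeta_j$, where each $a_j=C_{JJ}^{-1}P_jg$
lies in the closure of $S\cH^J$. Given $\delta>0$, choose $v_j\in\cH^J$ with
$\|C^{1/2}(Sv_j-a_j)\|\le\delta$. Taking $v=\sum_{j\in J}v_j/\zeta_j$ gives
\[
  r_n^2\le(pc'\delta)^2+2c'\lambda_n\Big(c'\sum_{j\in J}\|v_j\|\Big)^2 .
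\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:noise}}]
Put $\rho=\sigma(E\|X\|^2)^{1/2}/(\lambda\sqrt n)$. Let $M$ be an $n\times n$
matrix that depends only on $X_1,\ldots,X_n$ and satisfies $\|M\|\le1/\lambda$.
With respect to $\ip{\cdot,\cdot}_n$, the covariance operator of $\eps$ is
$(\sigma^2/n)I$. Hence
\[
  E\big(\|T^*M\eps\|^2\mid X_1,\ldots,X_n\big)
  =\frac{\sigma^2}{n}\|T^*M\|_{\mathrm{HS}}^2
  \le\frac{\sigma^2}{n\lambda^2}\tr\hG .
\]
Since $E\tr\hG=E\|X\|^2$, it follows that
\begin{equation}\label{eq:onematrix}
  E\|T^*M\eps\|\le\rho .
\end{equation}

Let $R=R_{\eta^*}$ and $B_j=\eta_j^*R^{1/2}TP_jT^*R^{1/2}$ for $j\in J$. The
$B_j$ are nonnegative definite and sum to $I-\lambda R$, so $\|B_j\|\le1$.
Write $\eta\in Q$ as $\eta_j=(1-t_j)\eta_j^*$, where $|t_j|\le1/(2p)$. Then
$\|\sum_jt_jB_j\|\le1/2$, and
\[
  R_\eta=R^{1/2}\Big(I-\sum_{j\in J}t_jB_j\Big)^{-1}R^{1/2}
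  =\sum_{m=0}^\infty\ \sum_{j_1,\ldots,j_m\in J}
    t_{j_1}\cdots t_{j_m}\,M_{j_1\ldots j_m},
\]
where $M_{j_1\ldots j_m}=R^{1/2}B_{j_1}\cdots B_{j_m}R^{1/2}$. These matrices
involve neither $\eta$ nor $\eps$, and their norms are at most $1/\lambda$.
Applying \eqref{eq:onematrix} to each of them gives
\[
  E\sup_{\eta\in Q}\|T^*R_\eta\eps\|
  \le\sum_{m=0}^\infty(2p)^{-m}\sum_{j_1,\ldots,j_m\in J}
     E\|T^*M_{j_1\ldots j_m}\eps\|
  \le\sum_{m=0}^\infty2^{-m}\rho=2\rho .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:main}}]
By Lemmas~\ref{lem:signal} and~\ref{lem:noise},
$\kappa_n=\sup_{\eta\in Q}\|z(\eta)-w(\eta)\|$ tends to zero in probability. By
\eqref{eq:w} we have $N_\eta w(\eta)=\beta$, so
\[
  \|b(\eta)-\beta\|=\|N_\eta\{z(\eta)-w(\eta)\}\|\le2\|\beta\|\kappa_n,
  \qquad\eta\in Q .
\]
When $\kappa_n$ is small enough, Lemma~\ref{lem:fixed} thus provides
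$\hat\eta\in Q$ with $\|b^j(\hat\eta)\|=\hat\eta_j>0$ for $j\in J$. Moreover,
\[
  |\hat\eta_j-\eta_j^*|\le2\|\beta\|\kappa_n\quad(j\in J),\qquad
  \|z^i(\hat\eta)\|\le\|w^i(\hat\eta)\|+\kappa_n\quad(i\notin J).
\]
The function $w$ is continuous, and $\|w^i(\eta^*)\|<1$ for $i\notin J$. So
there is a nonrandom $\delta>0$, independent of $n$, such that both conditions
of Lemma~\ref{lem:fixed} hold whenever $\kappa_n<\delta$. This event has
probability tending to one. On it, $\hat\beta=b(\hat\eta)$ is the unique
minimizer of \eqref{eq:L}, $\hat J=J$, and
$\|\hat\beta-\beta\|\le2\|\beta\|\kappa_n$.
\end{proof}

\noindent\textbf{Remark on centering.}
The proof also applies when the data are first centered at their sample means.
This replaces $T$, $y$ and $\eps$ by $\Pi T$, $\Pi y$ and $\Pi\eps$, where
$\Pi$ is the centering projection of $\real^n$. In Lemma~\ref{lem:signal},
$\hG$ changes by $\bar X\otimes\bar X$, whose norm has mean
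$E\|X\|^2/n=o(\lambda_n)$. In Lemma~\ref{lem:noise}, one applies
\eqref{eq:onematrix} to $\Pi M\Pi$. Nothing else changes.

\end{document}
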